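\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vc}[1]{{\boldsymbol #1}}
\newcommand{\vone}{\vc 1}
\newcommand{\vxi}{\vc\xi}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1 }}
  {\hfill$\square$\par\vspace{0.25\baselineskip}}

\begin{document}

\title{Uniform perturbation bounds for Markov modulated fluid models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matrix of first return probabilities of a fluid model driven by an irreducible Markov chain with $n$ phases. Once its rows are weighted by the stationary flow of fluid, this matrix is a globally Lipschitz function of the fluid rates, for the $\ell^1$ norm weighted by the stationary distribution of the phases. The Lipschitz constant is $O(n)$ whatever the generator, and this order is optimal. The perturbation may have any size, the rates may vanish or change sign, and the mean drift is arbitrary. Small relative errors $\ve$ on the transition rates change the weighted matrix by $O(n^2\ve)$ times the mean absolute fluid rate, which is also optimal. The first bound extends to the drifts and volatilities of Markov modulated Brownian motion. The main step is to prove that every Markov semigroup on $N$ states has total variation $O(N)$ in the maximum row sum norm.

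\noindent\underline{Keywords}: Markov modulated fluid models; First return probabilities; Perturbation bounds; Wiener--Hopf factorization; Markov semigroups.
\end{abstract}

\section{Introduction}

The rates of a fluid model are usually differences between an estimated input and an estimated output. When a rate is small, even its sign is in doubt. A derivative describes the effect of such errors only in a neighbourhood of unknown size, and one would rather have a bound that is valid for the error actually made.

The theory of Markov modulated fluid models rests on the Wiener--Hopf factorization of Barlow {\it et al.}~\cite{brw}. It was applied to the stationary distribution by Rogers~\cite{rogers} and Asmussen~\cite{asmussen}, and since Ramaswami~\cite{ram} the computations have been organized around the matrix $\Psi$ of first return probabilities.

A model is given by a pair $(A,C)$. The {\it phase} $\varphi(t)$ is a right-continuous Markov chain on $\cS=\{1,\dots,n\}$, $n\ge2$, with generator $A$, and $C=\diag(c_i)$ is the {\it rate matrix}. The {\it level} $X(t)$ is the reflection at zero of
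\[
Y(t)=\int_0^t c_{\varphi(s)}\,\dd s .
\]
The sets of phases with positive, null and negative rates are $\cS_+$, $\cS_0$ and $\cS_-$. We write $C=C^+-C^-$, where $C^\pm=\diag(c_i^\pm)$ and $c_i^\pm=\max(\pm c_i,0)$. There is only one standing assumption.

\begin{assumption}
Every generator of a phase process is irreducible.
\end{assumption}

We denote by $\vxi$ the stationary row vector of $A$ and set
\[
\Xi=\diag(\xi_i),\qquad \mu=\sum_i\xi_ic_i,\qquad \nu=\sum_i\xi_i|c_i|,\qquad m=\min(|\cS_+|,|\cS_-|).
\]
For a matrix or a vector $Z$, $\|Z\|$ is the sum of the absolute values of all entries. The $k$th row of a matrix $Z$ is $Z_k$, and $\|Z\|_\infty=\max_k\|Z_k\|$. A dot denotes a derivative, and a prime always refers to a perturbed model $(A',C')$ on the same set of phases.

For $x\ge0$, let $\tau(x)=\inf\{t\ge0:Y(t)<-x\}$ and define the {\it first passage matrix}, of order $n$, by
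\[
H_{ij}(x)=\PP[\tau(x)<\infty,\ \varphi(\tau(x))=j\mid\varphi(0)=i].
\]
Its columns outside $\cS_-$ are null. The others form the matrix $\overline\Psi e^{Ux}$, where $\overline\Psi$ is substochastic and $U$, of order $|\cS_-|$, is the possibly defective generator of the phase at downward records. The matrix $\Psi$ is the block of $H(0)$ indexed by $\cS_+\times\cS_-$. Whatever the sign of $\mu$, one has~\cite{brw,rogers}
\begin{equation}\label{e:H}
C\dot H(x)+AH(x)=0,\qquad C^-H(0)=C^- ,
\end{equation}
where the rows in $\cS_0$ follow by conditioning on the first jump. At $x=0$, elimination of $\cS_0$ and of $U$ turns \eqref{e:H} into the usual Riccati equation for $\Psi$.

Several authors have examined the sensitivity of that equation. Guo and Bai~\cite{guobai} give a condition number. Guo and Higham~\cite{guohigham} obtain local bounds, with constants that depend on the model, and cover the case $\mu=0$. Xue {\it et al.}~\cite{xue} prove entrywise relative bounds, with a coefficient given by a Sylvester equation, and Aksamit {\it et al.}~\cite{aksamit} differentiate $\Psi$ and the performance measures built on it. In these works the sets $\cS_+$, $\cS_0$ and $\cS_-$ are fixed. Dendievel and Latouche~\cite{dl} let null phases migrate to $\cS_+$ and $\cS_-$, so that $\Psi$ changes dimensions. For $\mu<0$, they expand the perturbed matrix to first order around a substitute for $\Psi$, which depends on the direction of the perturbation. To our knowledge, no bound has been published that is independent of the model, or that allows finite perturbations across sign changes. For the vector $\vxi$, by contrast, O'Cinneide~\cite{ocinneide} showed that the effect of relative errors is controlled by the number of states alone.

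We prove that the same is true of the {\it flux matrix}
\[
M=\Xi\,C^+H(0),
\]
whose nonzero entries are $M_{ij}=\xi_ic_i\Psi_{ij}$. If the buffer is served last-in first-out, $M_{ij}$ is the long-run amount of fluid per unit of time that enters in phase $i$ and leaves in phase $j$. The matrix $M$ determines $\Psi$, and its order is always $n$. Our main result is that there is an absolute constant $\kappa$ such that, for every generator $A$ and any two rate matrices $C$ and $C'$,
\begin{equation}\label{e:main}
\|M'-M\|\le(3+\kappa m)\sum_k\xi_k|c'_k-c_k| .
\end{equation}
The factor $3+\kappa m$ cannot be replaced by any function of $n$ smaller than $n-1$, and no such inequality holds for the unweighted matrix $\Psi$. The value of $\kappa$ given by our proof is very large. For numerical purposes, $\kappa m$ may be replaced by an integral that involves the unperturbed model only.

In Section~\ref{s:passage}, we express the difference between two models through the variation of $H(x)$, and we show that this variation is $O(|\cS_-|)$. Section~\ref{s:generator} deals with perturbations of the generator. In Section~\ref{s:rates}, we prove \eqref{e:main} and extend it to models with Brownian noise. Section~\ref{s:stationary} gives bounds, free of $n$ apart from the size of the perturbation, for the boundary term of the stationary distribution. In Section~\ref{s:illustration}, birth-and-death examples show that the orders obtained for $M$ are optimal.

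\section{First passage probabilities}\label{s:passage}

\subsection{Comparison of two models}

The {\it dual} of $(A,C)$ is the model $(A^*,-C)$, where $A^*=\Xi^{-1}A^\top\Xi$ is the generator of the time-reversed phase. Let $G(x)$ be its first passage matrix. By \eqref{e:H},
\begin{equation}\label{e:G}
\dot G(x)^\top\Xi C=G(x)^\top\Xi A,\qquad C^+G(0)=C^+ .
\end{equation}
As $x\to\infty$, $H(x)$ converges and $\dot H(x)$ tends to zero exponentially fast, so that $AH(\infty)=0$. Hence $H(\infty)=\vone\vc\eta$, and likewise $G(\infty)=\vone\vc\gamma$, for some substochastic row vectors $\vc\eta$ and $\vc\gamma$. By the law of large numbers,
\begin{equation}\label{e:limits}
\vc\eta=\vc0\ \text{ if }\mu>0,\qquad \vc\gamma=\vc0\ \text{ if }\mu<0 .
\end{equation}

Let $A^\#$ be the group inverse of $A$; it satisfies $AA^\#=A^\#A=I-\vone\vxi$, see Meyer~\cite{meyer}. We measure the discrepancy between two models by the matrix
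\[
D=\Xi'\big(C'-C-(A'-A)A^\#C\big).
\]
Since $\vxi'(A'-A)A^\#=\vxi-\vxi'$, we have
\begin{equation}\label{e:colsum}
\vone^\top D=\vxi'C'-\vxi C .
\end{equation}

\begin{theorem}\label{t:identity}
For every model,
\begin{equation}\label{e:dual}
M=G(0)^\top\Xi C^-,
\end{equation}
that is, the flux matrix of the dual model is $M^\top$. For any two models,
\begin{align}
M'-\Xi'C'^{+}H(0)={}&G'(0)^\top\Xi'(C'^{-}-C^-)(I-H(0))\nonumber\\
&+\int_0^\infty G'(x)^\top D\,\dot H(x)\,\dd x-\mu'(\vc\gamma')^\top\vc\eta ,\label{e:identity}
\end{align}
and the last term has norm at most $\|D\|$.
\end{theorem}

\begin{proof}
As $(A'-A)\vone=\vc0$, it follows from \eqref{e:H} that
\[
(A'-A)H=(A'-A)A^\#AH=-(A'-A)A^\#C\dot H .
\]
We use \eqref{e:G} for the perturbed model and subtract $AH+C\dot H=0$ to obtain
\[
\frac{\dd}{\dd x}\big(G'^{\top}\Xi'C'H\big)=G'^{\top}\Xi'(A'H+C'\dot H)=G'^{\top}D\dot H .
\]
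We integrate over $(0,\infty)$ and use $C'^{+}G'(0)=C'^{+}$. This gives
\begin{equation}\label{e:green}
G'(0)^\top\Xi'C'^{-}H(0)-\Xi'C'^{+}H(0)=\int_0^\infty G'^{\top}D\dot H\,\dd x-\mu'(\vc\gamma')^\top\vc\eta .
\end{equation}
By \eqref{e:limits}, the last term vanishes unless $\mu\le0<\mu'$. In that case its norm is at most $\mu'\le\mu'-\mu=\vone^\top D\vone\le\|D\|$.

If the two models coincide, the right-hand side of \eqref{e:green} is null, and \eqref{e:dual} follows from $C^-H(0)=C^-$. In general, by \eqref{e:dual} for the perturbed model, the first term of \eqref{e:green} equals $M'-G'(0)^\top\Xi'C'^{-}(I-H(0))$. Since $C^-(I-H(0))=0$, this proves \eqref{e:identity}.
\end{proof}

\begin{rem}\rm
Equation \eqref{e:dual} is the familiar time-reversal relation for fluid models (see \cite{asmussen,ram}), and the proof is Green's identity for a differential operator and its adjoint. The advantage of \eqref{e:identity} over a Sylvester equation is that neither $C$ nor $C'$ is inverted, and migrating phases need no separate treatment.
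\end{rem}

We shall repeatedly use the elementary inequality
\begin{equation}\label{e:bilinear}
\|V^\top DW\|\le\sum_{k,l}|D_{kl}|\,\|V_k\|\,\|W_l\| .
\end{equation}
It shows that the integral in \eqref{e:identity} has norm at most $\Lambda\|D\|$, where
\[
\Lambda=\max_k\int_0^\infty\|\dot H_k(x)\|\,\dd x\le\int_0^\infty\|Ue^{Ux}\|_\infty\,\dd x .
\]
We write $\Lambda^*$ for the same quantity in the dual model.

\subsection{Variation of a Markov semigroup}

\begin{theorem}\label{t:variation}
There is an absolute constant $\kappa\le2^{34}$ such that, for every Markov generator $B$ of order $N$, irreducible or not,
\[
\int_0^\infty\|Be^{Bt}\|_\infty\,\dd t\le\kappa(N-1).
\]
Consequently, every fluid model satisfies $\Lambda\le\kappa|\cS_-|$ and $\Lambda^*\le\kappa|\cS_+|$.
\end{theorem}

The steepest increase theorem of Yao~\cite{yao} bounds the integrand by a multiple of $N/t$, which is not integrable. The difficulty is that the distribution of the chain may travel far for two different reasons. It may move once on each of $N-1$ widely separated time scales, or it may turn many times around a long cycle. We must show that these effects add up and do not multiply, and we do so by charging both to the decrease of the trace of the resolvent.

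Write $P(t)=e^{Bt}$ and $\rho(t)=\|BP(t)\|_\infty$. The function $\rho$ is continuous and nonincreasing, it tends to zero, and
\begin{equation}\label{e:second}
\|B^2P(s)\|_\infty\le\rho(t)^2\qquad\text{for }s\ge2t .
\end{equation}
For $u>0$, define the stochastic matrix
\[
R(u)=(I-uB)^{-1}=\frac1u\int_0^\infty e^{-t/u}P(t)\,\dd t .
\]
It satisfies $u\dot R=uBR^2=R^2-R$. We set
\[
d_j(u)=-u\dot R_{jj}(u),\qquad d(u)=\sum_jd_j(u).
\]
The first lemma will be used on the time scales where $d$ is small.

\begin{lemma}\label{l:resolvent}
We have $0\le d_j(u)\le1$ and $\int_0^\infty d(u)\,\dd u/u\le N-1$. For $t\ge0$ and $u>0$,
\begin{equation}\label{e:gap}
\rho(2t)\le 2d(u)/u+2u\rho(t)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the strong Markov property, $R_{ij}(u)=\EE_i[e^{-\zeta_j/u}]R_{jj}(u)$, where $\zeta_j$ is the hitting time of $j$. The first factor lies in $[0,1]$ and is nondecreasing in $u$. In particular $R_{ij}\le R_{jj}$, so that $(R^2)_{jj}\le R_{jj}$ and $\tr R\ge1$. The first two claims follow, as $d_j=(R-R^2)_{jj}$ and $\tr R(0+)=N$.

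The factorization also gives $-u\dot R_{ij}\le d_j$. The rows of $\dot R$ sum to zero, and therefore $\|uBR^2\|_\infty\le2d(u)$. Finally, $I=R^2-uR(I+R)B$, whence
\[
BP(2t)=BR^2P(2t)-uR(I+R)B^2P(2t),
\]
and \eqref{e:gap} follows from \eqref{e:second}.
\end{proof}

Next, fix $u>0$ and $\ell\ge2u$, and let
\[
a_j=\int_0^\ell P_{jj}(t)\,\dd t,\qquad b_j=\int_0^\ell tP_{jj}(t)\,\dd t .
\]
We call the state $j$ {\it brief} if $b_j<ua_j/4$. Within a horizon $\ell$, the visits to such a state take place soon after the first one.

\begin{lemma}\label{l:brief}
If $j$ is brief, then $a_j\le4u\,d_j(u)$.
\end{lemma}

\begin{proof}
We have
\[
u\,d_j(u)=\int_0^\infty(1-t/u)e^{-t/u}P_{jj}(t)\,\dd t .
\]
Since $(1-x)e^{-x}\ge1-2x$ for $x\ge0$, the interval $[0,\ell]$ contributes at least $a_j-2b_j/u\ge a_j/2$. By the strong Markov property, the integral of $P_{jj}$ over any interval of length $\ell$ is at most $a_j$. On $[k\ell,(k+1)\ell]$ we have $t/u\ge2k$, and $(x-1)e^{-x}$ decreases for $x\ge2$. Thus $[\ell,\infty)$ contributes at least
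\[
-a_j\sum_{k\ge1}(2k-1)e^{-2k}=-a_j\frac{e^{-2}(1+e^{-2})}{(1-e^{-2})^2}\ge-\frac{a_j}4 .
\]
\end{proof}

The third lemma controls oscillations. A chain that returns to a state after a delay compares the values of a solution of the backward equation at two different times, and the difference is paid for by the variance of a bounded martingale. The argument is in the spirit of Aldous and Shepp~\cite{aldous}, and \eqref{e:kingman} below is Kingman's second moment bound for a queue~\cite{kingman}.

\begin{lemma}\label{l:oscillation}
Let $t\ge0$, $\theta>0$ and $\ell\ge2u>0$, and let $T$ be a positive integer multiple of $2\ell$. Then
\begin{equation}\label{e:osc}
\rho(2t+T)\le\theta+2\ell\rho(t)^2+\rho(t)\Big(\frac{16}{\theta^2uT}+\frac{4u\,d(u)}{\ell}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a state $i$ and a column vector $\vc f$ with entries in $[-1,1]$. For $0\le v\le T$, let
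\[
\vc y(v)=P(2t+T-v)\vc f,\qquad \vc z(v)=B\vc y(v)=-\dot{\vc y}(v).
\]
It suffices to bound $z_i(0)$ by the right-hand side of \eqref{e:osc}. We have $|y_j|\le1$, $|z_j|\le\rho(t)$ and, by \eqref{e:second}, $|\dot z_j|\le\rho(t)^2$. Let $J$ be the chain with generator $B$ started in $i$. Then $Z(v)=y_{J(v)}(v)$ is a martingale bounded by 1, and
\begin{equation}\label{e:mean}
z_i(0)=\EE[z_{J(v)}(v)]\qquad\text{for }0\le v\le T .
\end{equation}

Define
\[
W(v)=\sup_{0\le s\le v}\big\{Z(s)-Z(v)-\theta(v-s)/2\big\},
\]
the reflection at zero of $Z(0)-Z(v)-\theta v/2$. Between jumps, $\dd(W^2)=-2W\dd Z-\theta W\dd v$, and at a jump $W(v)=(W(v-)-\Delta Z(v))^+$. Hence
\[
0\le W(T)^2\le-2\int_0^TW(v-)\,\dd Z(v)-\theta\int_0^TW(v)\,\dd v+\sum_{v\le T}\Delta Z(v)^2 .
\]
The first integral has mean zero because $W$ is bounded, and the last sum has mean $\EE[Z(T)^2]-Z(0)^2\le1$. Therefore
\begin{equation}\label{e:kingman}
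\EE\int_0^TW(v)\,\dd v\le1/\theta .
\end{equation}

We cut $[0,T]$ into windows of length $2\ell$. In a given window $\mathcal I$, let $\zeta_j$ be the first time at which $J=j$. Let $\pi_j$ be the probability that $j$ is visited in the first half of $\mathcal I$, and $o_j$ the expected time spent in $j$ during that first half. By the strong Markov property, $o_j\le\pi_ja_j$. Each state belongs to at least one of three classes, which depend on the window but are not random.
\begin{itemize}
\item The function $z_j$ is less than $\theta$ somewhere in $\mathcal I$. Then $z_j\le\theta+2\ell\rho(t)^2$ throughout $\mathcal I$.
\item The state $j$ is brief. By Lemma~\ref{l:brief}, the sum of $o_j$ over these states is at most $4u\,d(u)$.
\item The state $j$ is not brief and $z_j\ge\theta$ throughout $\mathcal I$.
\end{itemize}
If $j$ is in the third class and $J(v)=j$ with $v\in\mathcal I$, then
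\[
Z(\zeta_j)-Z(v)=\int_{\zeta_j}^vz_j(s)\,\dd s\ge\theta(v-\zeta_j),
\]
so that $W(v)\ge\theta(v-\zeta_j)/2$. When $\zeta_j$ is in the first half of $\mathcal I$, the interval $[\zeta_j,\zeta_j+\ell]$ is contained in $\mathcal I$. Thus
\[
\EE\int_{\mathcal I}W(v)1_{\{J(v)=j\}}\,\dd v\ \ge\ \frac\theta2\pi_jb_j\ \ge\ \frac{\theta u}8\pi_ja_j\ \ge\ \frac{\theta u}8o_j .
\]
By \eqref{e:kingman}, the sum of $o_j$ over all windows and all states of the third class is at most $8/(\theta^2u)$.

We now average \eqref{e:mean} over the first halves of the windows, whose total length is $T/2$. With the bound $z_j\le\rho(t)$ in the second and third classes, we obtain \eqref{e:osc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:variation}]
By Lemma~\ref{l:resolvent},
\[
\int_1^4\sum_{k\in\mathbb Z}d(4^ku)\,\frac{\dd u}u\le N-1 .
\]
As $\log4>1$, there is a grid $u_k=4^ku_0$, $k\in\mathbb Z$, such that $\sum_kd(u_k)\le N-1$. Define
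\[
L_k=64u_k,\qquad t_k=\min\{t\ge0:\rho(t)\le1/L_k\}.
\]
Each $t_k$ is finite, and $t_k=0$ when $k$ is sufficiently negative. Let $r(k)$ be the least integer $r\ge0$ such that
\[
d(u_{k-r})\le2^{-10}4^r ;
\]
it exists because $d\le N$.

If $r(k)=0$, then \eqref{e:gap} with $t=t_k$ and $u=u_k$ gives
\[
\rho(2t_k)\le\Big(\frac18+\frac1{32}\Big)\frac1{L_k}\le\frac1{L_{k+1}} .
\]
If $r=r(k)\ge1$, we apply \eqref{e:osc} with
\[
t=t_k,\quad u=u_{k-r},\quad \ell=2u_k,\quad\theta=1/(8L_k),\quad T=2^{21}4^rL_k,
\]
and find
\[
\rho(2t_k+T)\le\Big(\frac18+\frac1{16}+\frac1{32}+2^{-9}\Big)\frac1{L_k}\le\frac1{L_{k+1}} .
\]
Set $e_k=0$ in the first case and $e_k=4^{r(k)}$ in the second. In both cases,
\[
\frac{t_{k+1}}{L_{k+1}}\le\frac12\,\frac{t_k}{L_k}+2^{19}e_k ,
\]
and so $\sum_kt_k/L_k\le2^{20}\sum_ke_k$.

If $r=r(k)\ge1$, then $4^{r-1}<2^{10}d(u_h)$ with $h=k-r+1$, by minimality of $r$. The pair $(h,r)$ determines $k$, and a geometric summation in $r$ gives
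\[
\sum_ke_k\le\sum_h\ \sum_{r\ge1:\ 4^{r-1}<2^{10}d(u_h)}4^r\le\frac{2^{14}}3\sum_hd(u_h)\le\frac{2^{14}}3(N-1).
\]
For $y\ge1/L_k$, the set $\{t:\rho(t)>y\}$ has measure at most $t_k$. Integrating over $y$, we conclude that
\[
\int_0^\infty\rho(t)\,\dd t\le\sum_kt_k\Big(\frac1{L_{k-1}}-\frac1{L_k}\Big)=3\sum_k\frac{t_k}{L_k}\le2^{34}(N-1).
\]

To bound $\Lambda$, we complete $U$ with an absorbing state into a generator $B$ of order $|\cS_-|+1$, and note that $Ue^{Ux}$ is a block of $Be^{Bx}$. The same applies to the dual model.
\end{proof}

\section{Perturbation of the generator}\label{s:generator}

Here $C'=C$, and the off-diagonal entries of $A$ and $A'$ vanish at the same places. We measure the perturbation by
\begin{equation}\label{e:delta}
\delta=\sum_k\delta_k,\qquad\delta_k=\max_{l:\,A_{kl}>0}\big|\log(A'_{kl}/A_{kl})\big| .
\end{equation}
By the Markov chain tree theorem~\cite{tree}, $\xi_k$ is proportional to a sum of products of off-diagonal entries of $A$, each product having at most one factor from each row. This gives an inequality of O'Cinneide's type~\cite{ocinneide},
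\begin{equation}\label{e:tree}
e^{-2\delta}\xi_k\le\xi'_k\le e^{2\delta}\xi_k .
\end{equation}

\begin{theorem}\label{t:generator}
If $C'=C$ and the generators $A$ and $A'$ have the same transition graph, then
\[
\|M'-M\|\le(4+\kappa m)(e^{2\delta}-1)\,\nu .
\]
In particular, if every transition rate is multiplied by a factor in $[e^{-\ve},e^{\ve}]$, with $\ve\le1/n$, then $\|M'-M\|=O(n^2\ve\nu)$ with an absolute constant.
\end{theorem}

\begin{proof}
The first term on the right of \eqref{e:identity} is null. The integral has norm at most $\kappa|\cS_-|\,\|D\|$. We may also integrate by parts and apply \eqref{e:bilinear} and Theorem~\ref{t:variation} to $G'$, which gives the bound $(2+\kappa|\cS_+|)\|D\|$. By \eqref{e:colsum},
\[
\|\Xi'C^+H(0)-M\|\le\|(\vxi'-\vxi)C\|\le\|D\| .
\]
Adding the last term of \eqref{e:identity}, we find
\begin{equation}\label{e:genD}
\|M'-M\|\le(4+\kappa m)\|D\|,\qquad D=-\Xi'(A'-A)A^\#C .
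\end{equation}

Fix $k$, and let $g_{lj}$ be the expected time that the chain with generator $A$, started in $l\ne k$, spends in $j$ before it hits $k$. Dynkin's formula and $AA^\#=I-\vone\vxi$ give
\[
A^\#_{kj}-A^\#_{lj}=g_{lj}-\xi_j\sum_hg_{lh}.
\]
By regeneration at $k$, the sum $\xi_k\sum_{l\ne k}A_{kl}g_{lj}$ equals $\xi_j$ for $j\ne k$, and it is null for $j=k$. Hence
\[
\xi_k\big|((A'-A)A^\#)_{kj}\big|\le(e^{\delta_k}-1)\,\xi_k\sum_{l\ne k}A_{kl}|A^\#_{lj}-A^\#_{kj}|\le2(e^{\delta_k}-1)\xi_j .
\]
With \eqref{e:tree}, this yields
\begin{equation}\label{e:Dbound}
\|D\|\le2e^{2\delta}(e^\delta-1)\nu .
\end{equation}

To finish, join $A$ to $A'$ by the generators with off-diagonal entries $A_{kl}^{1-s}(A'_{kl})^{s}$, $0\le s\le1$. By \eqref{e:tree}, the mean absolute rate at $s$ is at most $e^{2s\delta}\nu$. We apply \eqref{e:genD} and \eqref{e:Dbound} to $K$ equal steps, each of size $\delta/K$. As $K\to\infty$, the sum of the resulting bounds on $\|D\|$ tends to $\nu\int_0^12\delta e^{2s\delta}\,\dd s=(e^{2\delta}-1)\nu$.
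\end{proof}

\begin{rem}\rm
The bound involves neither the distance to null recurrence nor the mixing time of the phases. It applies unchanged to nearly decomposable chains in which several groups of phases have a mean drift close to zero. Inequality \eqref{e:genD} holds even if the two transition graphs differ.
\end{rem}

\section{Perturbation of the rates}\label{s:rates}

In this section $A'=A$.

\subsection{Arbitrary migration of phases}

\begin{theorem}\label{t:rates}
If $A'=A$, then for any two rate matrices $C$ and $C'$,
\[
\|M'-M\|\le\big(3+\min(\Lambda,\Lambda^*)\big)\sum_k\xi_k|c'_k-c_k|\le(3+\kappa m)\sum_k\xi_k|c'_k-c_k| ,
\]
where $\Lambda$, $\Lambda^*$ and $m$ are those of the unperturbed model.
\end{theorem}

\begin{proof}
We have $D=\Xi(C'-C)$, and $M'-M$ is the sum of $\Xi(C'^{+}-C^+)H(0)$ and of the right-hand side of \eqref{e:identity}. The rows of $I-H(0)$ have norm at most 2, and \eqref{e:bilinear} gives
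\[
\|M'-M\|\le\sum_k\xi_k\big(|c_k'^{+}-c_k^+|+2|c_k'^{-}-c_k^-|\big)+\Lambda\|D\|+\|D\| .
\]
Since $|c_k'^{+}-c_k^+|+|c_k'^{-}-c_k^-|=|c'_k-c_k|$, this is at most $(3+\Lambda)\|D\|$. By \eqref{e:dual}, the same argument applied to the two dual models gives $(3+\Lambda^*)\|D\|$. The second inequality follows from Theorem~\ref{t:variation}.
\end{proof}

\begin{rem}\rm
The numerical section of \cite{dl} asks what is lost when small rates are replaced by zero. If this is done for the phases in a set $\mathcal N$, the error on $M$ is at most $(3+\kappa m)\sum_{k\in\mathcal N}\xi_k|c_k|$, whatever their signs. In terms of return probabilities, Theorem~\ref{t:rates} and the identity $\Xi C^+(H'(0)-H(0))=M'-M-\Xi(C'^{+}-C^+)H'(0)$ give
\[
\sum_{i\in\cS_+}\xi_ic_i\|H'_i(0)-H_i(0)\|\le(4+\kappa m)\sum_k\xi_k|c'_k-c_k| .
\]
The rows in $\cS_+$ of the first order coefficients computed in \cite{dl} therefore obey a uniform weighted bound, although the Sylvester operator that defines them becomes singular at $\mu=0$.
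\end{rem}

\begin{rem}\rm
If both $A$ and $C$ are perturbed, and the transition graph is unchanged, we change the generator first and the rates next. Theorems~\ref{t:generator} and~\ref{t:rates} give
\[
\|M'-M\|\le(4+\kappa m)\Big((e^{2\delta}-1)\nu+\sum_k\xi'_k|c'_k-c_k|\Big).
\]
\end{rem}

\subsection{Migration to Brownian phases}

The dimensions of the Wiener--Hopf factors also change when a phase acquires Brownian noise. Let $\sigma_k\ge0$, let $\beta$ be a standard Brownian motion independent of $\varphi$, and replace $Y$ by
\[
Y(t)=\int_0^tc_{\varphi(s)}\,\dd s+\int_0^t\sigma_{\varphi(s)}\,\dd\beta(s).
\]
We define $H(x)$ as before, and we set $M_{ii}=0$ and
\[
M_{ij}=\xi_i\big(c_iH_{ij}(0)+\tfrac12\sigma_i^2\dot H_{ij}(0)\big),\qquad i\ne j .
\]
When all $\sigma_k$ are null, this is the flux matrix. When all are positive, $H(x)=e^{Ux}$ with $U$ of order $n$, and $M_{ij}=\frac12\xi_i\sigma_i^2U_{ij}$.

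\begin{theorem}\label{t:brownian}
For any two Markov modulated Brownian motions with the same irreducible generator $A$, and with $q_k=-A_{kk}$,
\[
\|M'-M\|\le(3+\kappa n)\sum_k\xi_k\sqrt{(c'_k-c_k)^2+2q_k(\sigma'_k-\sigma_k)^2}.
\]
\end{theorem}

\begin{proof}
We split each sojourn at its minimum, a classical device in this context, see \cite{asmussen}. Let $r_k=(c_k^2+2q_k\sigma_k^2)^{1/2}$. During a sojourn in $k$, the descent of $Y$ to its minimum and the rise from that minimum to the final value are independent and exponential, with means $(r_k-c_k)/(2q_k)$ and $(r_k+c_k)/(2q_k)$. For $\sigma_k>0$, this is the Wiener--Hopf factorization of Brownian motion \cite[Chapters VI and VII]{bertoin}. For $\sigma_k=0$ it is obvious, a variable of mean zero being null.

Consider the fluid model with $2n$ phases $k^\downarrow$ and $k^\uparrow$, with fluid rates $c_k-r_k$ and $c_k+r_k$ respectively. Its transitions are $k^\downarrow\to k^\uparrow$ at rate $2q_k$, and $k^\uparrow\to l^\downarrow$ at rate $2A_{kl}$ for $l\ne k$. It is irreducible, both copies of $k$ have stationary probability $\xi_k/2$, and at most $n$ rates are negative. Denote its matrices by $\widehat H$ and $\widehat M$.

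The sequence of phases, descents and rises has the same law in the two processes, so that $H_{ij}(x)=\widehat H_{i^\downarrow j^\downarrow}(x)$. Row $i^\downarrow$ of \eqref{e:H} gives
\[
\widehat H_{i^\uparrow j^\downarrow}(0)=H_{ij}(0)+\frac{r_i-c_i}{2q_i}\dot H_{ij}(0),
\]
and therefore
\[
\widehat M_{i^\uparrow j^\downarrow}=\xi_i\Big(\frac{c_i+r_i}2H_{ij}(0)+\frac{\sigma_i^2}2\dot H_{ij}(0)\Big).
\]
For $i\ne j$ this equals $M_{ij}$, because $H_{ij}(0)=0$ unless $\sigma_i=0$ and $c_i\ge0$, in which case $r_i=c_i$. By Theorem~\ref{t:rates}, with $\Delta c_k=c'_k-c_k$ and $\Delta r_k=r'_k-r_k$,
\begin{align*}
\|M'-M\|&\le(3+\kappa n)\sum_k\frac{\xi_k}2\big(|\Delta c_k-\Delta r_k|+|\Delta c_k+\Delta r_k|\big)\\
&=(3+\kappa n)\sum_k\xi_k\max(|\Delta c_k|,|\Delta r_k|).
\end{align*}
The claim follows since $r_k$ is the Euclidean norm of $(c_k,\sqrt{2q_k}\,\sigma_k)$.
\end{proof}

\section{Impact on the stationary distribution}\label{s:stationary}

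We return to models without noise and assume that $\mu<0$. Let $(X,\varphi)$ have the stationary distribution. By time reversal~\cite{asmussen},
\begin{equation}\label{e:tail}
\PP[X>x\mid\varphi=k]=(G(x)\vone)_k .
\end{equation}
Let $p_k=\PP[X=0,\varphi=k]$, so that $\vc pC^+=\vc0$. The number $p_k|c_k|$ is the output capacity left unused in phase $k$ per unit of time. The row vector $\vc pC$ is the only unknown in the classical equation $\widehat{\vc\pi}(s)(sC-A)=s\,\vc pC$ for the transforms $\widehat\pi_k(s)=\EE[e^{-sX}1_{\{\varphi=k\}}]$. For this vector, the factor $m$ disappears.

\begin{theorem}\label{t:stationary}
Assume that $\mu<0$ and $\mu'<0$. If $A'=A$, then
\[
\|\vc p'C'-\vc pC\|\le3\sum_k\xi_k|c'_k-c_k| .
\]
If $C'=C$ and the generators have the same transition graph, then
\[
\|\vc p'C-\vc pC\|\le(e^{2\delta}-1)\nu .
\]
\end{theorem}

\begin{proof}
By \eqref{e:tail}, $\vone^\top G'(0)^\top\Xi'=\vxi'-\vc p'$. We pre-multiply \eqref{e:green} by $\vone^\top$ and use $\vc\gamma'=\vc0$ to obtain
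\[
\vc p'C'H(0)=\vxi'C'H(0)+\int_0^\infty(G'(x)\vone)^\top D\dot H(x)\,\dd x .
\]
For two identical models, this reads $\vc pC=\vxi CH(0)$. We subtract, and use \eqref{e:colsum}, \eqref{e:tail} and Fubini's theorem:
\[
\vc p'C'H(0)-\vc pC=\sum_kD_k\,\EE[H(X')\mid\varphi'=k].
\]
The right-hand side has norm at most $\|D\|$. Moreover,
\[
\vc p'C'(I-H(0))=-\vc p'(C'^{-}-C^-)(I-H(0)),
\]
and so
\begin{equation}\label{e:pD}
\|\vc p'C'-\vc pC\|\le\|D\|+2\sum_kp'_k|c_k'^{-}-c_k^-| .
\end{equation}
This proves the first claim, as $p'_k\le\xi_k$ when $A'=A$.

For the second, we use the subdivision in the proof of Theorem~\ref{t:generator}. The intermediate models need not be stable, so we extend \eqref{e:pD} to all models. Let \eqref{e:tail} define a law for $X$ on $[0,\infty]$, and hence a vector $\vc p$. If $\mu'<0$, the argument above is unchanged: the relation $\vc pC=\vxi CH(0)$ holds for every $\mu$, since $\mu\vc\gamma^\top\vc\eta=0$.

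If $\mu'\ge0$, the supremum of the time-reversed level is infinite almost surely; here $C'=C\neq0$. Then $G'(x)\vone=\vone$, $\vc p'=\vc0$ and $\vc\gamma'\vone=1$. If also $\mu\ge0$, then $\vc p=\vc0$ and there is nothing to prove. If $\mu<0$, then $H(0)\vone=\vone$, so that $\|\vc pC\|=-\mu\le\mu'-\mu\le\|D\|$. Thus $\|\vc p'C-\vc pC\|\le\|D\|$ at every step of the subdivision, and the second claim follows from \eqref{e:Dbound}.
\end{proof}

\begin{rem}\rm
The law of the level itself admits no uniform bound. Take two phases with $A_{12}=A_{21}=1$, $c_1=1$ and $c_2=-1-a$. Given $\varphi=1$, the level is exponential with parameter $a/(1+a)$. As $a\to0$, replacing $a$ by $2a$ is a vanishing perturbation of $C$, while the distance in total variation between the two laws stays bounded away from zero.
\end{rem}

\section{Illustration}\label{s:illustration}

Our examples are birth-and-death processes whose transitions take place on widely separated time scales. Fix $r\ge2$, positive numbers $w_1,\dots,w_r$ and $\lambda_1,\dots,\lambda_{r-1}$, and rates $c_1,\dots,c_r$ such that the partial sums
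\[
s_k=w_1c_1+\dots+w_kc_k
\]
are positive for odd $k$ and negative for even $k$. Then $\cS_+$ consists of the odd phases, $\cS_-$ of the even ones, and $w_k|c_k|=|s_{k-1}|+|s_k|$ with $s_0=0$. The generator is defined by
\[
w_kA_{k,k+1}=w_{k+1}A_{k+1,k}=\lambda_k\ve^k,\qquad1\le k<r .
\]
It is reversible, and $\xi_k$ is proportional to $w_k$.

\begin{lemma}\label{l:hierarchy}
For $i\in\cS_+$ and $j\in\cS_-$, the limit of $w_ic_i\Psi_{ij}$ as $\ve\to0$ is $|s_{\min(i,j)}|$ if $|i-j|=1$, and zero otherwise.
\end{lemma}

\begin{proof}
Start from a phase $k<r$ and let $t=\ve^{-k-1/2}$. With probability $1-O(\ve^{1/2})$, the phase coincides up to time $t$ with the chain restricted to $\{1,\dots,k+1\}$. The mean drift of that chain is $\bar c=s_{k+1}/(w_1+\dots+w_{k+1})$, whose sign is opposite to that of $c_k$. Define $f$ by $f_1=0$ and
\[
\lambda_l\ve^l(f_{l+1}-f_l)=\sum_{h\le l}w_h(\bar c-c_h),\qquad l\le k .
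\]
For the restricted chain, $Y(t)-\bar ct+f_{\varphi(t)}$ is a martingale. As $f_{l+1}-f_l=O(\ve^{-l})$, its variance is $O(t\ve^{-k})=o(t^2)$, and $f=O(\ve^{-k})=o(t)$. Hence $Y(t)/t\to\bar c$ in probability. It follows that $\sum_{j\le k+1}H_{kj}(0)\to1$ if $k$ is odd. Since $A^*=A$, we also have $\sum_{j\le k+1}G_{kj}(0)\to1$ if $k$ is even.

Consider the bounded symmetric matrix $F=(w_1+\dots+w_r)(M+M^\top)$. By \eqref{e:dual}, its row $k$ is $w_k|c_k|H_k(0)$ for odd $k$ and $w_k|c_k|G_k(0)$ for even $k$. Every limit point of $F$ is therefore tridiagonal with null diagonal, and its row $k$ sums to $|s_{k-1}|+|s_k|$ for $k<r$. By induction, its entry $(k,k+1)$ is $|s_k|$.
\end{proof}

\begin{theorem}\label{t:optimal}
The following occur with birth-and-death phase processes.
\begin{enumerate}
\item[(a)] For every $n\ge2$ and $L<n-1$, there are models with $A'=A$ and
\[
\|M'-M\|>L\sum_k\xi_k|c'_k-c_k| .
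\]
\item[(b)] For every $m\ge2$ and every sufficiently small $h>0$, there are positive recurrent models with $n=4m$, $|\cS_+|=|\cS_-|=m$ and $C'=C$, whose transition rates differ by factors in $[1,e^h]$, and for which $\delta=(2m+1)h$ and
\[
\|M'-M\|\ge\tfrac14(m-1)\,\delta\,\nu .
\]
\item[(c)] There are models with four phases and mean drift at most $-1/8$ in which an arbitrarily small relative change of the rate $c_1=1$ changes an entry of $\Psi$ by more than $1/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $r=n$, $w_k=\lambda_k=1$ and rates $(1,-2,2,-2,\dots)$, so that $s_k=\pm1$. Increase $c_1$ by $h\in(0,1)$. Each $|s_k|$ changes by $h$, and by Lemma~\ref{l:hierarchy}, $\|M'-M\|\to(n-1)h/n$ as $\ve\to0$. The size of the perturbation is $h/n$.

(b) Take $r=2m$ and $w_k=\lambda_k=1$, and choose the rates so that $s_1=1$ and $|s_k|=1/r$ for $k\ge2$. Insert a path of $r$ null phases between phases 1 and 2, with all transition rates equal to $\ve$. Then $n=4m$, $\vxi$ is uniform and $\nu\le4/n$.

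To define $A'$, multiply by $e^h$ the $r+1$ transition rates along this path that point towards phase 1, so that $\delta=(r+1)h$. Assume that $e^\delta-1<1/r$. If the phases $2,\dots,r$ keep the stationary weight 1, then phase 1 has weight $e^\delta$, and the total weight $w'$ is at least $n$. The partial sums become $s'_k=s_k+e^\delta-1$ and keep their signs. In particular, both models are positive recurrent.

Censoring the null phases leaves $\Psi$ unchanged, and it turns both models into models of the form of Lemma~\ref{l:hierarchy}, with values of $\lambda_1$ that do not depend on $\ve$. For each of the $m-1$ even values $k\le r-2$,
\[
\lim_{\ve\to0}\,(M_{k+1,k}-M'_{k+1,k})=\frac{|s_k|}n-\frac{|s'_k|}{w'}\ge\frac{e^\delta-1}n>\frac{\delta\nu}4 ,
\]
and it suffices to take $\ve$ small.

(c) Take $r=4$, $w_k=\lambda_k=1$ and rates $(1,-1-a,2a,-1-a)$ with $0<a\le1$, and increase $c_1$ by $a/2$. The mean drifts are $-1/4$ and $-1/4+a/8$. The partial sum $s_2$ goes from $-a$ to $-a/2$. By Lemma~\ref{l:hierarchy}, $\Psi_{32}\to1/2$ and $\Psi'_{32}\to1/4$ as $\ve\to0$, however small $a$ is.
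\end{proof}

\begin{rem}\rm
In these examples, the fluid left unmatched on one time scale is matched on the next, and an error on the fastest phase is passed along all the scales without damping. Parts (a) and (b) show that the orders $n$ and $n^2$ in Theorems~\ref{t:rates} and~\ref{t:generator} are optimal, and part (c) shows that the rows of $\Psi$ must be weighted. By (a) and Theorem~\ref{t:rates}, the linear order in Theorem~\ref{t:variation} is optimal as well, and the best constant $\kappa$ is at least 2. We have not determined its value.
\end{rem}

\end{document}
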